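# A short proof of the statistical dimension bound for the $(k,q)$-trace norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richard, Obozinski and Vert (2014) introduced the $(k,q)$-trace norm to estimate low-rank matrices with sparse factors. Their main result bounds its statistical dimension at a sparse rank-one matrix. We give a short proof of this bound, made of one deterministic inequality and one union bound. The proof gives smaller constants and improves the dependence on the atom strength $\gamma$ from $\gamma^{-2}$ to $\gamma^{-1}$. As a complement, we determine the statistical dimension up to absolute constants.

## 1 Introduction

In sparse PCA, bilinear regression and sparse phase retrieval, the unknown is a low-rank matrix with sparse factors. Adding the $\ell_1$ norm to the trace norm is a natural way to regularize such problems, but Oymak et al. (2012) showed that it needs as many measurements, in order of magnitude, as the better of the two norms. Richard et al. (2014) proposed instead the atomic norm $\Omega_{k,q}$ whose atoms are the sparse rank-one matrices. They proved that its statistical dimension, which governs recovery from Gaussian measurements (Chandrasekaran et al., 2012; Amelunxen et al., 2014), is linear in the sparsity of the factors up to a logarithm, at atoms of fixed strength.

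Their proof builds an element of the normal cone and bounds the operator norm of each of its $k\times q$ submatrices. The submatrices are sorted by their overlap with the true support, and a weighted maximum of chi-square variables is then controlled over all overlaps. The argument uses nine lemmas, and we know of no other proof. The closest later work we know is by McRae et al. (2021), who construct subgradients of a different nuclear norm, equivalent to $\Omega_{k,k}$ up to constants. Equivalent norms can have very different tangent cones, so their results do not give the bound for $\Omega_{k,q}$.

In this work we keep the form of the normal vector used by Richard et al., but we scale it differently and test it against one atom at a time. The main observation is that a $k$-sparse vector can use a coordinate outside the true support only by giving up one inside. This handles all overlaps at once, before any probability is involved.

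### 1.1 Contributions and organization of the paper

Section 2 recalls the definitions. The results are the following.

- **A short proof of a stronger bound (Section 3.1).** We recover the bound of Richard et al. for all values of the parameters, with better constants and without the factor $\gamma^{-2}$. The only nonelementary ingredient is the classical tail bound for the norm of a Gaussian matrix, which the original proof also uses.
- **The exact order of magnitude (Section 3.2).** We give matching upper and lower bounds, which show that the factor $\gamma^{-1}$ is necessary.

Appendix A contains the whole proof of the first result. Appendix B proves the second and is not needed for the first.

### 1.2 Notations

We write $\mathcal G_k^m$ for the family of $k$-element subsets of $\{1,\dots,m\}$. The vector $w_I$ and the matrix $Z_{I,J}$ are obtained by setting to zero the entries outside $I$ and outside $I\times J$. Matrices carry the inner product $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$, the associated norm $\|\cdot\|_{\rm Fro}$, and the operator norm $\|\cdot\|_{\rm op}$. The Euclidean projection onto a closed convex set $K$ is $\Pi_K$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $z_+=z\vee0$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

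## 2 The $(k,q)$-trace norm and its statistical dimension

Fix $1\le k\le m_1$ and $1\le q\le m_2$. Let $\mathcal A_k^m$ be the set of unit vectors of $\mathbb R^m$ with at most $k$ nonzero entries.

**Definition 1 ($(k,q)$-trace norm).** The norm $\Omega_{k,q}$ on $\mathbb R^{m_1\times m_2}$ has as its unit ball the convex hull of the atoms
$$\mathcal A_{k,q}=\{uv^\top:\ u\in\mathcal A_k^{m_1},\ v\in\mathcal A_q^{m_2}\}.$$

All atoms have unit Frobenius norm, so $\Omega_{k,q}(A)=1$ for every atom $A$. The tangent cone at $A$ is the closed convex cone
$$T=\overline{\{H:\ \Omega_{k,q}(A+\tau H)\le1\text{ for some }\tau>0\}},$$
and the statistical dimension is
$$\mathfrak S(A,\Omega_{k,q})=\mathbb E\,\|\Pi_T(G)\|_{\rm Fro}^2,$$
where $G$ is a standard Gaussian matrix.

**Definition 2 (Atom strength).** Let $A=ab^\top\in\mathcal A_{k,q}$, where $I_0=\operatorname{supp}(a)$ has $k$ elements and $J_0=\operatorname{supp}(b)$ has $q$ elements. Put $a_{\min}=\min_{i\in I_0}|a_i|$ and $b_{\min}=\min_{j\in J_0}|b_j|$. The strength of $A$ is
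$$\gamma=(k\,a_{\min}^2)\wedge(q\,b_{\min}^2)\in(0,1].$$

**Remark 3.** The conditions $|I_0|=k$ and $|J_0|=q$ are implicit in the statement of Richard et al. and are used in their proof. They cannot be dropped. If $|I_0|<k$, then $(a\cos\theta\pm e_i\sin\theta)b^\top$ is an atom for every $i\notin I_0$. Hence $T$ contains all the matrices $\pm e_ib^\top$ with $i\notin I_0$, and $\mathfrak S(A,\Omega_{k,q})>m_1-k$. Such atoms should be regarded as having strength zero.

## 3 Bounds on the statistical dimension

### 3.1 The upper bound

The main result of Richard et al. (2014, Section 4.2.3) is that every atom $A$ of strength $\gamma$ satisfies
$$\mathfrak S(A,\Omega_{k,q})\le\frac{322}{\gamma^2}(k+q+1)+\frac{160}{\gamma}(k\vee q)\log(m_1\vee m_2).\tag{1}$$
We prove the following.

**Proposition 4.** *For every atom $A$ as in Definition 2,*
$$\mathfrak S(A,\Omega_{k,q})\le\frac{50}{\gamma}(k+q)+\frac{24}{\gamma}\,(k\log m_1+q\log m_2).\tag{2}$$

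Since $\gamma\le1$ and $k\log m_1+q\log m_2\le2(k\vee q)\log(m_1\vee m_2)$, inequality (2) implies (1). It also confirms the suggestion of Richard et al. (Section 4.2.4), based on the vector case, that $\gamma^{-2}$ is unnecessary.

The proof explains where $\gamma$ comes from. On directions $xy^\top$ with $x\perp a$ and $y\perp b$, the norm behaves like a trace norm, and the strength plays no role. On the directions $e_ib^\top$ and $ae_j^\top$ that leave the support, it behaves like an $\ell_1$ norm with weights $a_{\min}$ and $b_{\min}$. The strength therefore multiplies only the $\ell_\infty$ norms of two Gaussian vectors.

### 3.2 The exact order of magnitude

The numbers $s_1=m_1\wedge a_{\min}^{-2}$ and $s_2=m_2\wedge b_{\min}^{-2}$ act as effective sparsities of the two factors. They satisfy $s_1\ge k$ and $s_2\ge q$, with equality when $\gamma=1$.

**Proposition 5.** *There are absolute constants $c,C>0$ such that, for every atom $A$ as in Definition 2,*
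$$c\,D\le\mathfrak S(A,\Omega_{k,q})\le C\,D,\qquad D=s_1\log\frac{em_1}{s_1}+s_2\log\frac{em_2}{s_2}.$$

For example, let $m_1=m_2=m\ge2$, $k=q$ and $k/\gamma\le\sqrt m$. The statistical dimension is then of order $(k/\gamma)\log m$, so (2) is optimal up to a constant in this range.

## 4 Conclusion

The bound of Richard et al. follows from a direct comparison of $A$ with every other atom, and this comparison also gives the correct dependence on the strength. Like the original proof, ours treats a single atom. It does not address sums of several atoms, for which their experiments suggest linear growth in the number of terms.

## A Upper bound on the statistical dimension (proof of Proposition 4)

Section A.2 derives the proposition from two lemmas, which are proved in Sections A.3 and A.4. The reduction (4) to the normal cone is standard (Chandrasekaran et al., 2012). The subspace $S$, the form $tA+G-\Pi_S(G)$ of the normal vector, and the union bound over submatrices come from Richard et al. What is new is the choice of $t$ and its verification in Section A.3.

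### A.1 Preliminaries and notations

Since $T$ is a closed convex cone, every matrix $G$ satisfies
$$\|\Pi_T(G)\|_{\rm Fro}=\max\{\langle G,H\rangle:\ H\in T,\ \|H\|_{\rm Fro}\le1\}.\tag{3}$$
The normal cone at $A$ is
$$N=\{Z:\ \langle Z,B\rangle\le\langle Z,A\rangle\text{ for all }B\in\mathcal A_{k,q}\}.$$
If $Z\in N$ and $A+\tau H$ is a convex combination of atoms with $\tau>0$, then $\langle Z,H\rangle\le0$. So $\langle G,H\rangle\le\langle G-Z,H\rangle$ for all $H\in T$, and (3) gives
$$\|\Pi_T(G)\|_{\rm Fro}\le\|G-Z\|_{\rm Fro}\qquad\text{for all }Z\in N.\tag{4}$$

Let
$$S=\{wb^\top+az^\top:\ \operatorname{supp}(w)\subset I_0,\ \operatorname{supp}(z)\subset J_0\}.$$
This is the sum of two subspaces of dimensions $k$ and $q$ that both contain $A$, so $\dim S\le k+q-1$. To a matrix $G$ we associate
$$g=(Gb)_{I_0^c},\qquad h=(G^\top a)_{J_0^c},\qquad M(G)=\max_{I\in\mathcal G_k^{m_1},\,J\in\mathcal G_q^{m_2}}\|G_{I\cup I_0,\,J\cup J_0}\|_{\rm op}.$$

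### A.2 Proof of Proposition 4

**Lemma 6.** *For every matrix $G$, the matrix $tA+G-\Pi_S(G)$ belongs to $N$, where*
$$t=M(G)+\frac{\|g\|_\infty}{a_{\min}}+\frac{\|h\|_\infty}{b_{\min}}.$$

**Lemma 7.** *If $G$ is a standard Gaussian matrix, then $\mathbb E\|g\|_\infty^2\le2+2\log m_1$, $\ \mathbb E\|h\|_\infty^2\le2+2\log m_2$, and*
$$\mathbb E\,M(G)^2\le8(k+q)+4+4\log\left[\binom{m_1}{k}\binom{m_2}{q}\right].$$

**Proof [Proposition 4].** By (4) and Lemma 6,
$$\|\Pi_T(G)\|_{\rm Fro}\le\|\Pi_S(G)-tA\|_{\rm Fro}\le\|\Pi_S(G)\|_{\rm Fro}+M(G)+\frac{\|g\|_\infty}{a_{\min}}+\frac{\|h\|_\infty}{b_{\min}}.\tag{5}$$
The square of a sum of four terms is at most four times the sum of their squares. We have $\mathbb E\|\Pi_S(G)\|_{\rm Fro}^2=\dim S$, $a_{\min}^{-2}\le k/\gamma$ and $b_{\min}^{-2}\le q/\gamma$. With $L=k\log m_1+q\log m_2$, Lemma 7 gives
$$\mathfrak S(A,\Omega_{k,q})\le4\Big[9(k+q)+3+4L+\frac2\gamma(k+q+L)\Big]\le\frac{50}{\gamma}(k+q)+\frac{24}{\gamma}L,$$
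where the last step uses $\gamma\le1$ and $12\le6(k+q)$. ∎

### A.3 Membership in the normal cone (proof of Lemma 6)

**Proof [Lemma 6].** Let $W=G-\Pi_S(G)$. For $i\in I_0$ we have $(Wb)_i=\langle W,e_ib^\top\rangle=0$, and the rows of $W$ outside $I_0$ are those of $G$. Thus $Wb=g$, and likewise $W^\top a=h$. In particular $a^\top Wb=0$.

Take an atom $uv^\top$, and put $\alpha=a^\top u$ and $\beta=b^\top v$. Since $\langle tA+W,\,A-uv^\top\rangle=t(1-\alpha\beta)-u^\top Wv$, it suffices to prove
$$|u^\top Wv|\le t\,(1-|\alpha\beta|).\tag{6}$$
Changing the sign of $u$ or of $v$ does not affect (6), so we assume $\alpha,\beta\in[0,1]$.

Choose $I\in\mathcal G_k^{m_1}$ and $J\in\mathcal G_q^{m_2}$ containing the supports of $u$ and $v$. The sets $I\setminus I_0$ and $I_0\setminus I$ have the same size, so
$$2(1-\alpha)=\|u-a\|_2^2\ \ge\sum_{i\in I\setminus I_0}(u_i^2+a_{\min}^2)\ \ge\ 2a_{\min}\|u_{I_0^c}\|_1.\tag{7}$$
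In the same way, $1-\beta\ge b_{\min}\|v_{J_0^c}\|_1$.

The vectors $x=u-\alpha a$ and $y=v-\beta b$ are supported in $I\cup I_0$ and $J\cup J_0$, and have squared norms $1-\alpha^2$ and $1-\beta^2$. Since $x\perp a$ and $y\perp b$, we have $x^\top\Pi_S(G)y=0$, that is, $x^\top Wy=x^\top Gy$. Expanding the left side gives
$$u^\top Wv=x^\top Gy+\beta\,u^\top g+\alpha\,v^\top h.$$
As $g$ vanishes on $I_0$ and $h$ vanishes on $J_0$, inequality (7) and its analogue for $v$ yield
$$|u^\top Wv|\le M(G)\sqrt{(1-\alpha^2)(1-\beta^2)}+\frac{\|g\|_\infty}{a_{\min}}\,(\beta-\alpha\beta)+\frac{\|h\|_\infty}{b_{\min}}\,(\alpha-\alpha\beta).$$
Each of the three factors depending on $\alpha$ and $\beta$ is at most $1-\alpha\beta$. For the first, this follows from $(1-\alpha^2)(1-\beta^2)=(1-\alpha\beta)^2-(\alpha-\beta)^2$. This proves (6). ∎

Inequality (7) is a primal form of the description of the subgradients of the $k$-support norm at $a$, which Richard et al. (Appendix F.2) use for the vector case.

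### A.4 Gaussian maxima (proof of Lemma 7)

We use two standard tail bounds, valid for $\lambda\ge0$. A standard normal variable $\xi$ satisfies $\mathbb P(|\xi|>\lambda)\le e^{-\lambda^2/2}$. A standard Gaussian $n_1\times n_2$ matrix $Y$ satisfies
$$\mathbb P\big(\|Y\|_{\rm op}>\sqrt{n_1}+\sqrt{n_2}+\lambda\big)\le e^{-\lambda^2/2}$$
(Davidson and Szarek, 2001, Theorem II.13).

**Proof [Lemma 7].** If $X_1,\dots,X_n\ge0$ satisfy $\mathbb P(X_i>\lambda)\le e^{-\lambda^2/2}$ for all $\lambda\ge0$, the union bound gives
$$\mathbb E\max_iX_i^2\le\int_0^\infty\big(1\wedge ne^{-z/2}\big)\,dz=2+2\log n.\tag{8}$$
The entries of $Gb$ and $G^\top a$ are standard normal, so (8) proves the first two claims. It also applies to the $\binom{m_1}{k}\binom{m_2}{q}$ variables
$$X_{I,J}=\big(\|G_{I\cup I_0,\,J\cup J_0}\|_{\rm op}-\sqrt{2k}-\sqrt{2q}\big)_+,$$
because each block has at most $2k$ rows and $2q$ columns. The third claim follows from $M(G)^2\le8(k+q)+2\max_{I,J}X_{I,J}^2$. ∎

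## B Matching bounds on the statistical dimension (proof of Proposition 5)

Write $f_m(s)=s\log(em/s)$, so that $D=f_{m_1}(s_1)+f_{m_2}(s_2)$. On $[1,m]$ the function $f_m$ is increasing and satisfies $s\le f_m(s)\le m$. Also $\log\binom mk\le f_m(k)$.

### B.1 Upper bound

We combine (5) with soft thresholding, as in the usual computation for the $\ell_1$ norm (Chandrasekaran et al., 2012, Appendix C).

**Proof [Proposition 5, upper bound].** Let $\tau_1=\sqrt{2\log(m_1/s_1)}$ and $\tau_2=\sqrt{2\log(m_2/s_2)}$. Define
$$r_i=\operatorname{sign}(g_i)(|g_i|-\tau_1)_+,\qquad p_j=\operatorname{sign}(h_j)(|h_j|-\tau_2)_+,\qquad R=rb^\top+ap^\top.$$
The matrix $R$ vanishes on $I_0\times J_0$, so $\Pi_S(R)=0$. Replacing $G$ by $G-R$ replaces $g$ and $h$ by $g-r$ and $h-p$, whose entries are at most $\tau_1$ and $\tau_2$ in absolute value. Both $M(\cdot)$ and $\|\Pi_T(\cdot)\|_{\rm Fro}$ are $1$-Lipschitz for the Frobenius norm. Applying the deterministic inequality (5) to $G-R$ therefore gives
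$$\|\Pi_T(G)\|_{\rm Fro}\le\|\Pi_S(G)\|_{\rm Fro}+M(G)+2\|R\|_{\rm Fro}+\frac{\tau_1}{a_{\min}}+\frac{\tau_2}{b_{\min}}.$$

We check that each term has second moment $O(D)$. For the first two, this follows from $\dim S\le k+q$, Lemma 7, $k\le s_1$ and $q\le s_2$. For the third,
$$\mathbb E(|\xi|-\tau)_+^2\le\int_0^\infty e^{-(\tau+\sqrt z)^2/2}\,dz\le2e^{-\tau^2/2},$$
so $\mathbb E\|R\|_{\rm Fro}^2=\mathbb E\|r\|_2^2+\mathbb E\|p\|_2^2\le2(s_1+s_2)$. Finally, $\tau_1^2/a_{\min}^2=2s_1\log(m_1/s_1)$, both sides being zero when $a_{\min}^{-2}\ge m_1$. The last term is treated in the same way. ∎

### B.2 Lower bound

We exhibit a tangent direction correlated with $G$, as Richard et al. (Appendix F.1) do for a polyhedral vector norm. We use the standard fact that independent standard normal variables satisfy $\mathbb E\max_{i\le\ell}|\xi_i|\ge c_0\sqrt{\log(e\ell)}$ for all $\ell\ge1$, with an absolute constant $c_0>0$ (see Foucart and Rauhut, 2013, Proposition 8.1).

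**Proof [Proposition 5, lower bound].** By symmetry it suffices to bound $\mathfrak S=\mathfrak S(A,\Omega_{k,q})$ below by a constant times $f_{m_1}(s_1)$.

The cone $T$ contains $(u-a)b^\top$ for every $u\in\mathcal A_k^{m_1}$. Taking $u=-a$ shows that $-A\in T$. If $x\perp a$ is supported in $I_0$, taking $u=(a+\varepsilon x)/\|a+\varepsilon x\|_2$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $xb^\top\in T$. So $T$ contains half of a $k$-dimensional subspace, and (3) gives $\mathfrak S\ge k-\frac12\ge k/2$. If $k>m_1/2$, this is at least $f_{m_1}(s_1)/4$. We may thus assume $k\le m_1/2$.

Let $i_0\in I_0$ satisfy $|a_{i_0}|=a_{\min}$, and let $i\notin I_0$. Take
$$u=a-a_{i_0}e_{i_0}\pm a_{\min}e_i\in\mathcal A_k^{m_1},\qquad x=a_{i_0}e_{i_0}-a_{\min}^2a\perp a.$$
Adding $(u-a)b^\top$ and $xb^\top$ and dividing by $a_{\min}$, we obtain
$$(\pm e_i-a_{\min}a)\,b^\top\in T.\tag{9}$$

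Let $n=\lceil s_1/2\rceil$, so that $n\le s_1\le a_{\min}^{-2}$ and $n\le m_1-k$. Fix $n$ disjoint subsets of $I_0^c$, each of size
$$\ell=\lfloor(m_1-k)/n\rfloor\ge1\vee\frac{m_1}{4s_1}.$$
In each subset pick the index $i$ maximizing $|g_i|$, and take the direction (9) with the sign of $g_i$. The sum $H\in T$ of these $n$ directions satisfies
$$\|H\|_{\rm Fro}^2=n+n^2a_{\min}^2\le2n,\qquad\mathbb E\langle G,H\rangle\ge c_0\,n\sqrt{\log(e\ell)},$$
because the $g_i$ with $i\notin I_0$ are independent standard normal variables and $\mathbb E\,a^\top Gb=0$. By (3) and Jensen's inequality, $\mathfrak S\ge\frac12c_0^2\,n\log(e\ell)$. Since $n\ge s_1/2$ and $\log(em_1/s_1)\le\log(4e\ell)\le3\log(e\ell)$, we conclude that $\mathfrak S\ge c_0^2f_{m_1}(s_1)/12$. ∎
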